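\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}

\title{Quantum Reinforcement Learning with Linear and General Value Functions Has Polylogarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Markov decision processes (MDPs) and value function classes of low Bellman eluder dimension are standard models of reinforcement learning in large state spaces. In both, classical learners incur $\Omega(\sqrt T)$ regret over $T$ episodes. Zhong, Hu, Xue, Li and Wang asked whether quantum access to the environment allows logarithmic regret for linear MDPs and under general function approximation. We give polylogarithmic bounds for both, with no dependence on the number of states. For linear MDPs of dimension $d$ and horizon $H$, a polynomial-time algorithm has regret $\tO(H^3d^3)$. For any class that contains $Q^*$ and has Bellman eluder dimension $d$ and covering number $N$, a second algorithm has regret $\tO(H^3d^3\log N)$, without Bellman completeness or a model of the transitions. This algorithm rewinds episodes to states that it has visited. We show that rewinding is needed: if only whole episodes can be run and reversed, the regret can be $\Omega(\sqrt{T\log T})$.
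\end{abstract}

\section{Introduction}

When an environment has too many states to visit, a learning agent must generalize from the states it has seen. Value-based methods do this by approximating the optimal value function, and they never learn the transitions themselves. Their classical theory is well developed~\cite{JYWJ,JKALS,JLM}. This paper studies how far a quantum computer can reduce their regret.

An episodic MDP has finite sets $\cS$ and $\cA$ of states and actions, a horizon $H$, an initial state $s_1$, transition kernels $P_h$ and rewards $r_h\ge0$. We write $x_h=(s_h,a_h)$. As in~\cite{JLM}, we normalize so that $\sum_h r_h(x_h)\le1$ for every sequence $x_1,\dots,x_H$. Let $V_h^\pi$ be the value function of a policy $\pi$, let $V_h^*,Q_h^*$ be the optimal value functions, and put $\cT_hV=r_h+P_hV$. A learner that plays $\pi_t$ in episode $t=1,\dots,T$, where $T\ge2$, has regret
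\begin{align}
R(T)=\sum_{t=1}^T\gap(\pi_t),\qquad \gap(\pi)=V_1^*(s_1)-V_1^\pi(s_1).
\end{align}

We consider two models. In a \emph{linear MDP}~\cite{JYWJ}, rewards and transition probabilities are linear in a known feature map $\phi\colon\cS\times\cA\to\mathbb R^d$ with $\|\phi\|_2\le1$. We use only the standard consequence that, for every $h$ and every $V\colon\cS\to[0,1]$,
\begin{align}\label{eq:linear}
\cT_hV=\phi^\top w\quad\text{for some $w$ with }\|w\|_2\le2\sqrt d.
\end{align}
In \emph{general value function approximation}, the learner knows a class $\cF$ that contains $Q^*$. The difficulty of exploration is measured by the Bellman eluder (BE) dimension~\cite{JLM}, defined in Section~\ref{sec:general}, which unifies Bellman rank~\cite{JKALS} and eluder dimension~\cite{RVR}. In both models the transition kernel may have a number of unknown parameters that grows with $|\cS|$. Both contain multi-armed bandits, so their classical regret is $\Omega(\sqrt T)$.

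In the quantum setting of Zhong et al.~\cite{Zhong}, step $h$ of the environment is a unitary
\begin{align}\label{eq:step}
\cO_h\colon|x\rangle|0\rangle\mapsto|x\rangle\sum_{s'}\sqrt{P_h(s'\mid x)}\,|r_h(x),s'\rangle .
\end{align}
An episode allows one call to each $\cO_h$ or its inverse. The learner may apply the oracle at a state it has observed, but it cannot prepare unexplored states.

Wan, Zhang, Li, Zhang and Sun~\cite{Wan} showed that quantum oracles give $\poly(\log T)$ regret for multi-armed and linear bandits. Their idea is to run quantum Monte Carlo at an accuracy that matches the current uncertainty of the action being played. The length of a stage then cancels its regret per round, and in the linear case each stage doubles the determinant of a weighted design matrix. Later papers treat kernelized bandits~\cite{Dai} and prove logarithmic lower bounds~\cite{LLL}. For MDPs, polylogarithmic regret is known in the tabular case~\cite{Zhong,Ganguly} and for linear mixture MDPs~\cite{Zhong}, whose kernels have only $d$ unknown parameters. It is also known in a model with regret-free calls to a generative oracle~\cite{ADL}. Zhong et al.~\cite{Zhong} leave logarithmic regret under general function approximation as an open problem, and point out that their technique seems hard to extend even to linear MDPs. We know of no earlier $o(\sqrt T)$ worst-case bound independent of $|\cS|$ for either of our two models.

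\paragraph{Contributions.}
We solve this problem for linear MDPs and for value function classes of low BE dimension; see Table~\ref{tab:main}. Here $N$ is the covering number of $\cF$, and $\tO$ hides powers of $\log(dHT/\delta)$, where $\delta$ is the failure probability. For linear MDPs it suffices to run whole episodes forwards and backwards. For general classes we also rewind to a visited state in the middle of an episode, and we prove that whole episodes are not enough.

\begin{table}[ht]
\centering\small
\begin{tabular}{ccccc}
\hline
Model & Reference & Setting & Assumption & Regret\\\hline\hline
Linear MDP & \cite{JYWJ} & Classical & \eqref{eq:linear} & $\tO(\poly(d,H)\sqrt T)$\\
Linear MDP & Theorem~\ref{thm:linear} & Quantum, whole episodes & \eqref{eq:linear} & $\tO(H^3d^3)$\\\hline
Either BE dim. & \cite{JLM} & Classical & realizable, complete & $\tO(H\sqrt{dT\log N})$\\
Policy BE dim. & Theorem~\ref{thm:general} & Quantum, rewinding & realizable & $\tO(H^3d^2\log N)$\\
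Point BE dim. & Theorem~\ref{thm:general} & Quantum, rewinding & realizable & $\tO(H^3d^3\log N)$\\
Point BE dim. & Theorem~\ref{thm:lower} & Quantum, whole episodes & realizable, complete & $\Omega(\sqrt{T\log T})$\\\hline
\end{tabular}
\caption{Regret with value function approximation. In the last row, $d$ and $\log N$ are $O(\log T)$.}
\label{tab:main}
\end{table}

Both algorithms build on the accuracy matching of~\cite{Wan}. The new obstacle is that classical value-based methods evaluate one data set on many value functions, whereas a quantum estimate concerns a single function that is fixed in advance.

For linear MDPs we store experiments and repeat them whenever the value function changes. An experiment is a policy together with a sign weight, and it behaves like an arm of a linear bandit. Repeating it costs little regret, because a poor policy is only ever measured coarsely.

For general classes we exploit the fact that the policy $\pi$ being played is nearly optimal. This forces $V^*$ to be close to $V^\pi$ in $L^1$ along the trajectories of $\pi$. Once we discard the candidates that are far from $V^\pi$, the differences between the survivors have small variance. One quantum estimate for a reference function and a shared classical sample for the differences then test all candidates together, in $O(1/\epsilon)$ episodes at accuracy $\epsilon$, up to factors polynomial in $d,H,\log N$ and $\log T$.

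\section{Preliminaries}

\paragraph{Quantum access to episodes.}
In each episode the learner announces a policy $\pi$ and is charged $\gap(\pi)$. It then makes one oracle call, which may be inverted or controlled. Between episodes it may apply any quantum operation to its own memory. We distinguish two kinds of access.
\begin{itemize}
\item With \emph{whole-episode access}, the call is to a unitary $U^\pi$ with $U^\pi|0\rangle=\sum_\zeta\sqrt{\Pr_\pi(\zeta)}\,|\zeta\rangle$, where $\zeta$ ranges over trajectories. The learner must work for every such unitary. This is the model of~\cite{Wan} with policies as arms.
\item With \emph{rewinding access}, the learner may instead take a pair $x_h$ that it measured in an earlier episode of $\pi$, and call the unitary that prepares the rest of a trajectory of $\pi$ from $x_h$.
\end{itemize}
Measuring either state gives a classical sample. Either call can be implemented with at most one use of each oracle~\eqref{eq:step}.

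\begin{remark}
The tabular algorithm of~\cite{Zhong} also applies $\cO_h$ at measured pairs. Our second algorithm returns to the same pair many times, and pays for a full episode each time. The number of returns does not depend on the pair, so every pair used is distributed as under the policy that is charged. The classical counterpart is a local simulator~\cite{MFR}, with which the $\Omega(\sqrt T)$ bandit lower bound still holds.
\end{remark}

\paragraph{Quantum Monte Carlo method.}
We use two known estimators.

\begin{lemma}[\cite{BHMT,Montanaro} and {\cite[Theorem~3.3]{CHJ}}]\label{lem:qmc}
Let $U|0\rangle=\sum_\zeta\sqrt{p(\zeta)}|\zeta\rangle$, let $Y$ be a known function of $\zeta$, and let $\epsilon,\delta\in(0,1]$.
\begin{itemize}
\item If $Y\in[-2,2]$, then $O(\epsilon^{-1}\log(2/\delta))$ calls to $U$ and $U^\dagger$ give an estimate within $\epsilon$ of $\E Y$ with probability at least $1-\delta$.
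\item If $Y\in\mathbb R^d$ and $\|Y\|_2\le1$, the same holds in Euclidean norm with $\sqrt d\,\epsilon^{-1}\poly\log(2d/(\epsilon\delta))$ calls.
\end{itemize}
\end{lemma}

We refer to both as QMC. By padding, we assume that a run at accuracy $\epsilon$ takes at least $1/\epsilon$ episodes. All our algorithms stop as soon as $T$ episodes have been used.

\paragraph{Finding the right accuracy.}
The uncertainty of a policy depends on its unknown state distribution, so we find it by repeated halving, as in~\cite{Zhong}. Given functions $Y_i\in[-2,2]$ of the trajectory, the subroutine $\mathrm{Scale}(\pi,\{Y_i\})$ goes through the levels $\epsilon=1,\frac12,\frac14,\dots$. At level $\epsilon$ it estimates every $\E_\pi Y_i$ to accuracy $\epsilon$ by QMC. If the estimate for some $i$ is at least $3\epsilon$, it returns $(i,\epsilon)$.

\begin{lemma}\label{lem:scale}
Every level that is started has $\epsilon\ge1/(2T)$, and a returned level has $\epsilon\ge1/T$. If all estimates are accurate, then $\max_i\E_\pi Y_i\le8\epsilon$ for every started level, and a returned pair satisfies $\E_\pi Y_i\ge2\epsilon$.
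\end{lemma}
\begin{proof}
Completing level $\epsilon$ takes at least $1/\epsilon$ episodes, which gives the first claim. The upper bound is trivial for $\epsilon=1$. For smaller $\epsilon$, all estimates at level $2\epsilon$ were below $6\epsilon$ and had error at most $2\epsilon$. Finally, a returned estimate is at least $3\epsilon$ and has error at most $\epsilon$.
\end{proof}

We also use the following identity~\cite{JKALS}. Let $Q_1,\dots,Q_H$ be arbitrary functions, let $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$, and let $\pi$ be greedy for $Q$. Since $Q_h(x_h)=V_h(s_h)$ under $\pi$, telescoping gives
\begin{align}\label{eq:telescope}
V_1(s_1)-V_1^\pi(s_1)=\sum_{h=1}^H\E_\pi\big[(Q_h-\cT_hV_{h+1})(x_h)\big].
\end{align}

\section{Quantum Linear MDPs}\label{sec:linear}

This section gives QLSVI (Algorithm~\ref{alg:linear}), which combines the optimistic value iteration of~\cite{JYWJ} with the weighted least squares of~\cite{Wan}.

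For each step $h$ it keeps a list $\cL_h$ of \emph{probes} $(\pi,u,\epsilon,z)$. Here $\pi$ is a policy, $u\colon\cS\times\cA\to\{\pm1\}$ is a weight, $\epsilon$ is an accuracy, and $z$ is an estimate of $\bar z=\E_\pi[u(x_h)\phi(x_h)]$. If $\cT_hV=\phi^\top w$, then
\begin{align}\label{eq:probe}
\E_\pi\big[u(x_h)\big(r_h(x_h)+V(s_{h+1})\big)\big]=\bar z^\top w.
\end{align}
So a probe acts as a linear bandit arm with feature $\bar z$, whatever $V$ is. The signs are needed because the mean feature of a policy can vanish while its mean exploration bonus is large. Related normalized weights appear in private regression~\cite{CLRS}. Put
\[
m=d\log_2(1+4T^2),\qquad\beta=2\sqrt d+2\sqrt m,\qquad n=\lceil8\ln(2HT/\delta)\rceil .
\]

\begin{algorithm}[ht]
\caption{$\mathrm{QLSVI}(\delta)$}\label{alg:linear}
\textbf{Parameters:} every run of QMC has failure probability $\delta/(2T)$
\begin{algorithmic}[1]
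\STATE $\cL_h\gets\emptyset$ for all $h$, and $V_{H+1}\gets0$
\FOR{each stage}
\FOR{$h=H,\dots,1$}
\STATE For each $(\pi_j,u_j,\epsilon_j,z_j)\in\cL_h$, play $\pi_j$ and obtain by QMC an estimate $y_j$ of $\E_{\pi_j}[u_j(x_h)(r_h(x_h)+V_{h+1}(s_{h+1}))]$ to accuracy $\epsilon_j$\label{ln:replay}
\STATE $\Lambda_h\gets I+\sum_j\epsilon_j^{-2}z_jz_j^\top$ and $\hat w_h\gets\Lambda_h^{-1}\sum_j\epsilon_j^{-2}z_jy_j$
\STATE $Q_h\gets\phi^\top\hat w_h+\beta\|\phi\|_{\Lambda_h^{-1}}$ clipped to $[0,1]$, and $V_h\gets\max_aQ_h(\cdot,a)$
\ENDFOR
\STATE Let $\pi$ be greedy for $Q$. Draw $v_1,\dots,v_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$
\STATE Put $\psi_{h,i}=v_i^\top\Lambda_h^{-1/2}\phi$ and let $((h,i),\epsilon)\gets\mathrm{Scale}(\pi,\{|\psi_{h,i}(x_h)|\}_{h\le H,\,i\le n})$\label{ln:scale}
\STATE Put $u=\mathrm{sign}(\psi_{h,i})$, with $\mathrm{sign}(0)=1$. Play $\pi$ and obtain by QMC an estimate $z$ of $\E_\pi[u(x_h)\phi(x_h)]$ to accuracy $\epsilon/(2\sqrt d)$\label{ln:feature}
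\STATE Add $(\pi,u,\epsilon,z)$ to $\cL_h$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $|\psi_{h,i}|\le1$, because $\Lambda_h\succeq I$. We first identify the event on which the analysis takes place.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, all QMC estimates are accurate and, in every stage and for every $h$,
\begin{align}\label{eq:direction}
\E_\pi\|\phi(x_h)\|_{\Lambda_h^{-1}}\le3\sqrt d\,\max_i\E_\pi|\psi_{h,i}(x_h)|.
\end{align}
\end{lemma}
\begin{proof}
There are at most $T$ runs of QMC, so all are accurate except with probability $\delta/2$.

Fix a stage and $h$, and condition on the history before the $v_i$ are drawn. Let $b$ be the left side of~\eqref{eq:direction}; we may assume $b>0$. Let $F(v)=\E_\pi|v^\top\Lambda_h^{-1/2}\phi(x_h)|$. Khintchine's inequality gives $\E_vF\ge b/\sqrt{2d}$, and Minkowski's inequality gives $(\E_vF^2)^{1/2}\le b/\sqrt d$. By the Paley--Zygmund inequality, $F(v)\ge\frac12\E_vF\ge b/(3\sqrt d)$ with probability at least $1/8$. Hence~\eqref{eq:direction} fails with probability at most $e^{-n/8}\le\delta/(2HT)$. A union bound over $h$ and at most $T$ stages completes the proof.
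\end{proof}

We assume this event for the rest of the section. The determinant doubling of~\cite{Wan} now bounds the number of probes.

\begin{lemma}\label{lem:count}
Each list $\cL_h$ has at most $m$ probes. Hence at most $Hm+1$ stages are started.
\end{lemma}
\begin{proof}
Suppose that $(\pi,u,\epsilon,z)$ is added to $\cL_h$. By the choice of $u$ and Lemma~\ref{lem:scale},
\[
v_i^\top\Lambda_h^{-1/2}\bar z=\E_\pi|\psi_{h,i}(x_h)|\ge2\epsilon .
\]
As $\|v_i\|_2=1$, $\Lambda_h\succeq I$ and $\|z-\bar z\|_2\le\epsilon/2$, we get $\|z\|_{\Lambda_h^{-1}}\ge\epsilon$. Therefore
\[
\det(\Lambda_h+\epsilon^{-2}zz^\top)=\big(1+\epsilon^{-2}\|z\|_{\Lambda_h^{-1}}^2\big)\det\Lambda_h\ge2\det\Lambda_h .
\]
Creating probe $j$ takes at least $1/\epsilon_j$ episodes, so $\sum_j\epsilon_j^{-2}\le T^2$. Also $\|z_j\|_2\le2$. It follows that
$2^{|\cL_h|}\le\det(I+\sum_j\epsilon_j^{-2}z_jz_j^\top)\le(1+4T^2)^d$.
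\end{proof}

Next we show that the accuracy at which a policy is measured controls its gap.

\begin{lemma}\label{lem:gap}
Let $G=48\beta H\sqrt d$. If line~\ref{ln:scale} starts level $\epsilon$ with policy $\pi$, then $\gap(\pi)\le G\epsilon$. In particular, every probe satisfies $\gap(\pi_j)\le G\epsilon_j$.
\end{lemma}
\begin{proof}
Fix $h$ and write $\cT_hV_{h+1}=\phi^\top w$ as in~\eqref{eq:linear}. By~\eqref{eq:probe},
\[
|y_j-z_j^\top w|\le\epsilon_j+\|z_j-\bar z_j\|_2\|w\|_2\le2\epsilon_j .
\]
Let $Z$ have rows $z_j^\top/\epsilon_j$, and let $\xi_j=(y_j-z_j^\top w)/\epsilon_j$. Then $\Lambda_h=I+Z^\top Z$ and $\hat w_h-w=\Lambda_h^{-1}(Z^\top\xi-w)$. Since $Z\Lambda_h^{-1}Z^\top\preceq I$, Lemma~\ref{lem:count} gives
\[
\|\hat w_h-w\|_{\Lambda_h}\le\|\xi\|_2+\|w\|_2\le\beta .
\]
By the Cauchy--Schwarz inequality,
\[
\min\{1,\cT_hV_{h+1}\}\le Q_h\le\cT_hV_{h+1}+2\beta\|\phi\|_{\Lambda_h^{-1}} .
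\]
The left inequality gives $Q_h\ge Q_h^*$ by backward induction. The right one, together with~\eqref{eq:telescope}, \eqref{eq:direction} and Lemma~\ref{lem:scale}, then gives
\[
\gap(\pi)\le V_1(s_1)-V_1^\pi(s_1)\le2\beta\sum_h\E_\pi\|\phi(x_h)\|_{\Lambda_h^{-1}}\le2\beta H\cdot3\sqrt d\cdot8\epsilon .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:linear}
In a linear MDP with whole-episode access, $\mathrm{QLSVI}(\delta)$ has regret $R(T)=\tO(H^3d^3)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Each run of QMC in lines~\ref{ln:replay} and~\ref{ln:scale} uses $\tO(1/\epsilon)$ episodes, where $\epsilon$ is its accuracy. By Lemma~\ref{lem:gap} its policy has gap at most $G\epsilon$, so its regret is $\tO(G)$. A stage has at most $Hm$ runs in line~\ref{ln:replay} and $Hn(2+\log_2T)$ runs in line~\ref{ln:scale}. Line~\ref{ln:feature} uses $\tO(d/\epsilon)$ episodes and so has regret $\tO(Gd)$. A stage therefore costs $\tO(GHd)$. There are $\tO(Hd)$ stages by Lemma~\ref{lem:count}, and $G=\tO(Hd)$.
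\end{proof}

Every policy and weight is described by $O(Hd^2)$ numbers. So QLSVI runs in time $\poly(d,H,|\cA|,T,\log(1/\delta))$, counting arithmetic, operations on state registers and evaluations of $\phi$ at unit cost.

\section{Quantum Learning with General Value Functions}\label{sec:general}

Let $\cF=\cF_1\times\dots\times\cF_H$, where $\cF_h$ consists of functions $\cS\times\cA\to[0,1]$. For $f\in\cF$, let $V_h^f=\max_af_h(\cdot,a)$ and $V^f_{H+1}=0$, and let $\pi_f$ be the greedy policy. The \emph{Bellman residual} of $f$ is
\[
e_h^f=f_h-\cT_hV_{h+1}^f\in[-2,1].
\]
We assume that $\cF$ is \emph{realizable}, meaning $Q^*\in\cF$. We do not assume that it is \emph{complete}, which would mean $\cT_hV^f_{h+1}\in\cF_h$ for all $f$ and $h$.

Distributions $\mu_1,\dots,\mu_K$ on $\cS\times\cA$ are \emph{$\alpha$-independent at step $h$} if there are $f^1,\dots,f^K\in\cF$ with
\begin{align}\label{eq:independent}
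\sum_{j<k}\big(\E_{\mu_j}e_h^{f^k}\big)^2\le\alpha^2<\big(\E_{\mu_k}e_h^{f^k}\big)^2\qquad\text{for all }k\le K.
\end{align}
The BE dimension at scale $1/T$ is the largest such $K$ over all $h$ and all $\alpha\ge1/T$, with the $\mu_k$ taken from a given family~\cite[Definition~8]{JLM}. That paper uses two families. In the \emph{policy} BE dimension, each $\mu_k$ is the law of $x_h$ under some $\pi_f$. In the \emph{point} BE dimension, each $\mu_k$ is a point mass.

Let the integer $d\ge1$ be a known upper bound on one of the two dimensions. Let $\cG_0\subseteq\cF$ be a $T^{-2}$-cover in the supremum norm, of size $N$. Fix $f^*\in\cG_0$ within $T^{-2}$ of $Q^*$, so that $|e_h^{f^*}|\le2T^{-2}$. Put
\[
L=\lceil2\log_2T\rceil,\qquad\ell=\Big\lceil\ln\frac{4NLT}\delta\Big\rceil,\qquad
\kappa=\begin{cases}\sqrt d&\text{for the policy dimension,}\\4dL&\text{for the point dimension.}\end{cases}
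\]
We assume $72L\kappa\le T$, since otherwise Theorem~\ref{thm:general} follows from $R(T)\le T$.

\paragraph{A test for many functions at once.}
Let $\mu$ be a distribution, let $\cG\subseteq\cG_0$, and let $\{\varphi_g\}_{g\in\cG}$ be unknown functions with $|\varphi_g|\le2$. Fix $\eta\ge2T^{-2}$. The \emph{scales} are the numbers $\tau\in\{\eta,2\eta,4\eta,\dots\}$ with $\tau\le1$; there are at most $L$ of them. Suppose that a \emph{trial} at scale $\tau$ draws $x\sim\mu$ and outputs numbers $\{\hat\varphi_g\}_{g\in\cG}$ such that
\begin{align}\label{eq:trial}
\Pr\big(|\hat\varphi_g-\varphi_g(x)|>\tau\big)\le\eta/\tau\qquad\text{for each }g\in\cG .
\end{align}
The probability includes the draw of $x$.

The procedure $\mathrm{Sieve}(\cG,\varphi,\eta)$ runs $\ell\tau/\eta$ independent trials at each scale $\tau$. It discards $g$ if, at some scale, more than $5\ell$ trials have $|\hat\varphi_g|>2\tau$. Combining many coarse trials with few precise ones is Levin's work investment strategy; see~\cite{Goldreich}. Our trials will cost a multiple of $1/\tau$, so all scales will cost the same.

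\begin{lemma}\label{lem:sieve}
Assume~\eqref{eq:trial}. With probability at least $1-\delta/(4T)$, the sieve keeps every $g$ with $\E_\mu|\varphi_g|\le\eta$, and every $g$ that it keeps has $\E_\mu|\varphi_g|\le36L\eta$.
\end{lemma}
\begin{proof}
If $\eta>1$, nothing is discarded and the claim is trivial. Otherwise fix $g$ and $\tau$, and let $S$ count the trials with $|\hat\varphi_g|>2\tau$. It is a sum of independent indicators.

If $\E_\mu|\varphi_g|\le\eta$, then Markov's inequality and~\eqref{eq:trial} give $\E S\le2\ell$. Hence $\Pr(S>5\ell)\le e^{2(e-1)\ell-5\ell}\le e^{-\ell}$. If instead $\mu(|\varphi_g|>3\tau)\ge11\eta/\tau$, then $\E S\ge10\ell$, and the Chernoff bound gives $\Pr(S\le5\ell)\le e^{-10\ell/8}\le e^{-\ell}$.

The two cases are disjoint. So, except with probability $NLe^{-\ell}\le\delta/(4T)$, the first claim holds and every survivor has $\mu(|\varphi_g|>3\tau)<11\eta/\tau$ at all scales. The largest scale exceeds $1/2$, so pointwise
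\[
|\varphi_g|\le3\eta+\sum_\tau3\tau\,\mathbf 1\{|\varphi_g|>3\tau\}.
\]
Taking expectations gives $\E_\mu|\varphi_g|\le3\eta+33L\eta$.
\end{proof}

\paragraph{The algorithm.}
QElim (Algorithm~\ref{alg:general}) follows the optimistic elimination scheme of~\cite{JKALS}, with an accuracy that adapts to the observed error as in~\cite{DPWZ}. A stage fixes a policy $\pi$, a step $h$ and an accuracy $\epsilon$, and runs two sieves. Their parameters are
\[
\eta_1=10H\epsilon,\qquad\eta_2=\frac{\epsilon}{36L\kappa},\qquad B=72L\eta_1 .
\]
Since $\epsilon\ge1/T$, both $\eta_1$ and $\eta_2$ are at least $2T^{-2}$. Inside a trial, QMC has failure probability $T^{-2}$.

The \emph{localization trial} concerns $\varphi_g=V^g_{h+1}-V^\pi_{h+1}$, and $\mu$ is the law of $s_{h+1}$ under $\pi$. It samples $s\sim\mu$. By rewinding to $s$, it obtains a QMC estimate $\hat v$ of $V_{h+1}^\pi(s)$ to accuracy $\tau$ (with $\hat v=0$ if $h=H$). It outputs $\hat\varphi_g=V_{h+1}^g(s)-\hat v$. This satisfies~\eqref{eq:trial} for $\eta=\eta_1$.

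The \emph{residual trial} concerns $\varphi_g=e_h^g$, and $\mu$ is the law of $x_h$ under $\pi$. It uses a reference $\bar g\in\cG$ and the differences $\Delta_g=V^g_{h+1}-V^{\bar g}_{h+1}$. It samples $x\sim\mu$. By rewinding to $x$, it obtains a QMC estimate $\hat y$ of $(\cT_hV^{\bar g}_{h+1})(x)$ to accuracy $\tau/2$. It also draws $n_\tau=\lceil8B/(\eta_2\tau)\rceil$ classical samples $s_i'\sim P_h(\cdot\mid x)$, and outputs
\begin{align}\label{eq:residual}
\hat\varphi_g=g_h(x)-\hat y-\frac1{n_\tau}\sum_{i=1}^{n_\tau}\Delta_g(s_i').
\end{align}

Each trial runs QMC at most once, however large $\cG$ is. Resets were used to estimate pointwise residuals in~\cite{MFR}. Reference value functions are a standard tool in tabular planning~\cite{SWWYY,WSKKR}, where they are close to the target in the supremum norm. Here the reference is close only in $L^1$ along $\pi$.

\begin{algorithm}[ht]
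\caption{$\mathrm{QElim}(\delta)$}\label{alg:general}
\textbf{Parameters:} every run of QMC inside $\mathrm{Scale}$ has failure probability $\delta/(2T)$
\begin{algorithmic}[1]
\STATE $\cG\gets\cG_0$
\FOR{each stage (if $\cG$ ever becomes empty, play arbitrarily from then on)}
\STATE $f\gets\argmax_{g\in\cG}V_1^g(s_1)$, and play $\pi=\pi_f$ throughout the stage
\STATE $(h,\epsilon)\gets\mathrm{Scale}\big(\pi,\{f_h(x_h)-r_h(x_h)-V^f_{h+1}(s_{h+1})\}_{h\le H}\big)$
\STATE $\cG\gets\mathrm{Sieve}(\cG,\{V_{h+1}^g-V_{h+1}^\pi\},\eta_1)$, using localization trials
\STATE Pick any $\bar g\in\cG$
\STATE $\cG\gets\mathrm{Sieve}(\cG,\{e_h^g\},\eta_2)$, using residual trials
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
With probability at least $1-\delta$, the function $f^*$ is never discarded and the following hold in every stage.
\begin{enumerate}
\item[(a)] $\gap(\pi)\le9H\epsilon$ for every level $\epsilon$ that $\mathrm{Scale}$ starts.
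\item[(b)] If the stage is completed with $(h,\epsilon)$, then $\E_\pi e_h^f(x_h)\ge2\epsilon$, and every surviving $g$ has $\E_\pi|e_h^g(x_h)|\le\epsilon/\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a run of QMC inside $\mathrm{Scale}$ fails if it is inaccurate, and that a sieve fails if the conclusion of Lemma~\ref{lem:sieve} is violated. We show by induction that, up to the first failure, the claims hold and every sieve satisfies~\eqref{eq:trial}. There are at most $T$ such runs of QMC and at most $2T$ sieves. So a first failure occurs with probability at most $\delta$.

Suppose that $f^*\in\cG$ when a stage begins. Then $V_1^f(s_1)\ge V_1^*(s_1)-T^{-2}$. The variables passed to $\mathrm{Scale}$ have means $\E_\pi e_h^f(x_h)$. By~\eqref{eq:telescope} and Lemma~\ref{lem:scale}, $\gap(\pi)\le8H\epsilon+T^{-2}\le9H\epsilon$. This proves (a). The first part of (b) is also given by Lemma~\ref{lem:scale}.

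Consider the policy that follows $\pi$ up to step $h$ and is optimal afterwards. Its value is $V_1^\pi(s_1)+\E_\pi[(V_{h+1}^*-V_{h+1}^\pi)(s_{h+1})]$, and this is at most $V_1^*(s_1)$. Since $V^*_{h+1}\ge V^\pi_{h+1}$ pointwise,
\begin{align}\label{eq:localize}
\E_\pi\big|(V_{h+1}^{f^*}-V_{h+1}^\pi)(s_{h+1})\big|\le\gap(\pi)+T^{-2}\le\eta_1 .
\end{align}
Thus the first sieve keeps $f^*$. Each of its survivors is within $36L\eta_1$ of $V^\pi_{h+1}$ in $L^1$. As $|\Delta_g|\le1$, every survivor satisfies
\[
\E_\pi\Delta_g(s_{h+1})^2\le\E_\pi|\Delta_g(s_{h+1})|\le B .
\]

Now $e_h^g=g_h-\cT_hV^{\bar g}_{h+1}-P_h\Delta_g$. Apply Chebyshev's inequality given $x$, and then average over $x$. This shows that the sample mean in~\eqref{eq:residual} differs from $(P_h\Delta_g)(x)$ by more than $\tau/2$ with probability at most $4B/(n_\tau\tau^2)\le\eta_2/(2\tau)$. The estimate $\hat y$ is inaccurate with probability at most $T^{-2}\le\eta_2/(2\tau)$. So~\eqref{eq:trial} holds for the second sieve. It keeps $f^*$ because $|e_h^{f^*}|\le2T^{-2}\le\eta_2$, and its survivors have $\E_\pi|e_h^g(x_h)|\le36L\eta_2=\epsilon/\kappa$.
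\end{proof}

The BE dimension now takes over the role of the determinant. For point masses we use an $\ell_1$ form of the eluder argument, in the spirit of~\cite{LCSJ}.

\begin{lemma}\label{lem:eluder}
On the event of Lemma~\ref{lem:stage}, at most $2dHL$ stages are completed.
\end{lemma}
\begin{proof}
Fix $h$ and list the completed stages that select it. For the $k$th of them, let $e_k$ be the step-$h$ residual of its optimistic function, $\mu_k$ the law of $x_h$, and $\epsilon_k$ its accuracy. Since $\cG$ only shrinks,
\begin{align}\label{eq:triangular}
\E_{\mu_k}e_k\ge2\epsilon_k,\qquad\E_{\mu_j}|e_k|\le\epsilon_j/\kappa\quad\text{for }j<k.
\end{align}
Each $\epsilon_k$ is one of the at most $L$ powers of two in $[1/T,1]$.

\emph{Policy dimension.} By~\eqref{eq:triangular} and $\kappa=\sqrt d$, any $d+1$ stages with the same accuracy $\epsilon$ would satisfy~\eqref{eq:independent} with $\alpha=\epsilon$. So at most $dL$ stages select $h$.

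\emph{Point dimension.} Pointwise, $e_k\le\epsilon_k+\sum_\tau\tau\mathbf 1\{e_k>\tau\}$, where $\tau$ ranges over the powers of two in $[\epsilon_k,1]$. Hence one of these, say $\tau_k$, satisfies $\mu_k(e_k>\tau_k)\ge\epsilon_k/(L\tau_k)$.

Suppose that $2d+1$ stages share the value $\tau_k=\tau$, and keep only these. Draw $\tilde x_j$ from $\mu_j$ conditioned on $e_j>\tau$. For $j<k$, \eqref{eq:triangular} gives
\[
\E|e_k(\tilde x_j)|\le\frac{\epsilon_j}\kappa\cdot\frac{L\tau}{\epsilon_j}=\frac\tau{4d}.
\]
By Markov's inequality, each $k$ satisfies $\sum_{j<k}|e_k(\tilde x_j)|\le\tau$ with probability at least $1/2$. So for some outcome at least $d+1$ indices do. The point masses at their $\tilde x_k$ satisfy~\eqref{eq:independent} with $\alpha=\tau\ge1/T$, a contradiction. So at most $2dL$ stages select $h$.
\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $Q^*\in\cF$ and the learner has rewinding access. With probability at least $1-\delta$, the regret of $\mathrm{QElim}(\delta)$ is
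\[
R(T)=\begin{cases}
O\big(H^3d^2\log^5(T)\log(NT/\delta)\big)&\text{if the policy BE dimension is at most }d,\\[2pt]
O\big(H^3d^3\log^7(T)\log(NT/\delta)\big)&\text{if the point BE dimension is at most }d.
\end{cases}
\]
\end{theorem}
\begin{proof}
Assume the event of Lemma~\ref{lem:stage}, and consider one stage, which may be interrupted. Level $\epsilon$ of $\mathrm{Scale}$ uses $O(H\ell/\epsilon)$ episodes, each with gap at most $9H\epsilon$. So $\mathrm{Scale}$ contributes regret $O(H^2L\ell)$.

Now let $\epsilon$ be the returned accuracy. A localization trial at scale $\tau$ uses $O(L/\tau)$ episodes, so the first sieve uses $O(L^2\ell/\eta_1)$. Since $B/\eta_2=O(HL^2\kappa)$, a residual trial uses $O(HL^2\kappa/\tau)$ episodes. The second sieve therefore uses
\[
\sum_\tau\frac{\ell\tau}{\eta_2}\cdot O\Big(\frac{HL^2\kappa}\tau\Big)=O\Big(\frac{HL^4\kappa^2\ell}\epsilon\Big)
\]
episodes. Multiplying by the gap $9H\epsilon$ shows that the stage has regret $O(H^2L^4\kappa^2\ell)$, whatever $\epsilon$ is. By Lemma~\ref{lem:eluder}, $R(T)=O(H^3d\kappa^2L^5\ell)$. Substituting $\kappa$ gives the two bounds.
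\end{proof}

By~\cite[Propositions~11 and~12]{JLM}, Q-type Bellman rank $d$ with normalization parameter $\zeta_0$ implies policy BE dimension $O(1+d\log(1+\zeta_0T))$. For a complete class, the point BE dimension is at most the largest eluder dimension of the $\cF_h$ at scale $1/T$. Taking $\delta=1/T$ and using $R(T)\le T$ gives the following.

\begin{corollary}
Linear MDPs admit expected regret $\tO(H^3d^3)$. With rewinding access, a realizable class admits expected regret $\tO(H^3d^2\log N)$ if it has Q-type Bellman rank $d$ with $\zeta_0\le\poly(d,H,T)$. It admits $\tO(H^3d^3\log N)$ if it is complete and has eluder dimension $d$. Here we take $N\ge2$.
\end{corollary}

\section{A Lower Bound without Rewinding}\label{sec:lower}

Theorem~\ref{thm:linear} uses only whole episodes. We now show that Theorem~\ref{thm:general} cannot be strengthened in the same way.

\begin{theorem}\label{thm:lower}
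For all large $T$ there are a class $\cF$ with $|\cF|\le T^9$ and a family of MDPs with $H=3$ and two actions, equipped with unitaries $U^\pi$, with the following properties. In each MDP, $\cF$ is realizable and complete and has point BE dimension $O(\log T)$. Every learner with whole-episode access, even one using randomized policies, has $\E R(T)=\Omega(\sqrt{T\log T})$ in one of these MDPs.
\end{theorem}

With rewinding, Theorem~\ref{thm:general} gives $\poly(\log T)$ regret in the same MDPs.

Let $M=T^9$ and $K=T^4$. Let $\cC$ be a set of $T^{19}$ contexts and let $X=\cC\times\{\pm1\}$. Let $\gamma$ be the largest power of two that is at most $\sqrt{\ln T/T}$. Given signs $\sigma_1,\dots,\sigma_M\colon\cC\to\{\pm1\}$, define
\[
p_i(c,y)=\frac{1+\gamma y\sigma_i(c)}{|X|},\qquad W_i(D)=\prod_{(c,y)\in D}\big(1+\gamma y\sigma_i(c)\big),
\]
where $D$ is a list of elements of $X$. Below, $\E_c$ is the uniform average over $\cC$. The next two lemmas are proved in Appendix~\ref{app:lower}.

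\begin{lemma}\label{lem:signs}
For large $T$, the signs can be chosen so that:
\begin{enumerate}
\item[(i)] the Gram matrix $(\E_c[\sigma_i(c)\sigma_k(c)])_{i,k}$ has norm at most $2$;
\item[(ii)] if $D$ has at most $T$ entries and their contexts are distinct, then $W_i(D)>K/2$ for at most $24T^2$ indices $i$;
\item[(iii)] for $q=\lceil60\log_2T\rceil$, there are no $i,i_1,\dots,i_q$ and $c_1,\dots,c_q$ with $\sigma_{i_k}(c_k)\ne\sigma_i(c_k)$ for all $k$ and $\sigma_{i_k}(c_j)=\sigma_i(c_j)$ for all $j<k$.
\end{enumerate}
\end{lemma}

Fix such signs. Say that $\omega\in X^J$ has \emph{type $i$} if each $x\in X$ occurs in it exactly $Jp_i(x)$ times. A quantum query to $\omega$ is the map $|j,b\rangle\mapsto|j,b\oplus\omega_j\rangle$, with symbols encoded as bit strings.

\begin{lemma}\label{lem:identify}
There is a length $J$ for which strings of every type exist and the following holds. If $i$ is uniform in $\{1,\dots,M\}$ and $\omega$ is a uniform string of type $i$, then every algorithm that makes $T$ quantum queries to $\omega$ outputs $i$ with probability $O(1/T)$.
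\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each string $\omega$ of type $i$ defines an MDP with actions $\pm1$. Step~1 leads to a uniform context $c$. At step~2, action $a$ leads from $c$ to the state $(a,j,\omega_j)$, where $j$ is uniform among the positions with context $c$. At step~3, the state $(a,j,(c,y))$ gives reward $(1+ay)/2$. All other rewards are zero, and all other transitions lead to a terminal state.

For $k\le M$, let $f^k_1(s_1,a)=(1+\gamma)/2$, $f_2^k(c,a)=(1+\gamma a\sigma_k(c))/2$ and $f_3^k=r_3$, with all other values zero. Let $\cF=\{f^1,\dots,f^M\}$. Then $Q^*=f^i$, and $\cF$ is complete. The only nonzero residuals are
\[
e_2^{f^k}(c,a)=\gamma a\big(\sigma_k(c)-\sigma_i(c)\big)/2\in\{0,\pm\gamma\}.
\]
So for point masses, \eqref{eq:independent} forces $\alpha<\gamma$ and forces every term on its left side to vanish. By (iii), the point BE dimension is less than $q$.

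To implement $U^\pi$, prepare a uniform superposition over $j$, query $\omega_j$, and generate the rest of the trajectory from $\omega_j$ and $\pi$. The third state contains $(j,\omega_j)$, so no other register is left over. A learner therefore makes at most $T$ queries to $\omega$.

Let $\bar\pi(c)\in[-1,1]$ be the mean action of $\pi$ at $c$. Then $\gap(\pi)=\frac\gamma2(1-\E_c[\bar\pi\sigma_i])$. Suppose that $\E R(T)\le\gamma T/8$ in all these MDPs. By Markov's inequality, the policy of a uniformly random episode has $\E_c[\bar\pi\sigma_i]\ge1/2$ with probability at least $1/2$. By (i), $\sum_k(\E_c[\bar\pi\sigma_k])^2\le2$, so at most $8$ indices have a correlation this large. Choosing one of them at random finds $i$ with probability at least $1/16$. This contradicts Lemma~\ref{lem:identify}.
\end{proof}

\section{Conclusion}

Matching the accuracy of quantum estimation to the error of the current policy gives polylogarithmic regret for linear MDPs (Section~\ref{sec:linear}) and for all realizable classes of low BE dimension (Section~\ref{sec:general}). In the general case, the ability to rewind to a visited state separates $\poly(\log T)$ regret from $\sqrt T$ regret (Section~\ref{sec:lower}).

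Three questions remain. First, we do not know the best exponents of $d$ and $H$. Second, our results concern residuals on state-action pairs. They do not cover V-type Bellman rank or coverability, which include low-rank MDPs with unknown features. Third, Theorem~\ref{thm:lower} is about the point BE dimension, and whole-episode access might still suffice for the policy BE dimension.

\appendix
\section{Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Choose all signs independently and uniformly. We show that each property fails with probability $o(1)$.

(i) By Hoeffding's inequality, a given off-diagonal entry exceeds $1/M$ in absolute value with probability at most $2e^{-|\cC|/(2M^2)}=2e^{-T/2}$. If none does, all absolute row sums are at most $2$.

(ii) For fixed $D$, the variables $W_i(D)$ are independent, and $\E W_i(D)^2\le(1+\gamma^2)^T\le T$. So each exceeds $K/2$ with probability at most $4T^{-7}$, and the expected number that do is at most $4T^2$. By the Chernoff bound, this number reaches $24T^2$ with probability at most $2^{-24T^2}$. There are only $2^{O(T\log T)}$ lists $D$.

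(iii) The pattern forces the indices to be distinct and the contexts to be distinct. A fixed choice of them shows the pattern with probability $2^{-q(q+1)/2}\le T^{-30(q+1)}$. There are at most $T^{28(q+1)}$ choices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identify}]
We first prove the bound, uniformly in $J$, when the entries of $\omega$ are independent with law $p_i$. We use Zhandry's compressed oracle~\cite{Zhandry}, in its form for product distributions~\cite{HM}. All measurements are deferred to the end.

\emph{The compressed oracle.} Let $p_0$ be uniform on $X$. Give each position a cell with basis $X\cup\{\bot\}$. For $0\le i\le M$, put $|p_i\rangle=\sum_x\sqrt{p_i(x)}|x\rangle$ and $|u_i\rangle=|\bot\rangle-|p_i\rangle$. The reflection $I-|u_i\rangle\langle u_i|$ exchanges $|\bot\rangle$ and $|p_i\rangle$. Let $F_i$ apply it to the cell named by the query register. Let $O$ perform the query using the content of that cell, and do nothing if the content is $\bot$.

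Starting every cell in $|p_i\rangle$ and using $O$ as the query reproduces the output distribution on a random input. Conjugating every cell by the reflection gives an equivalent process, in which the cells start in $|\bot\rangle$ and the query is $F_iOF_i$. Let $\Psi_i$ be its final state. Call the list of non-$\bot$ contents the \emph{database}. It always has at most $T$ entries.

We decompose states into \emph{blocks}. A block fixes the basis state of the algorithm, including the queried position, and the contents of all other cells. Let $D$ be the database formed by those other cells. Each $F_i$ preserves the blocks.

\emph{Repeated contexts are rare under $p_0$.} Let $\Pi$ project onto the databases with a repeated context. Among the gates of the process for $i=0$, only $F_0$ fails to commute with $\Pi$. On a block where $D$ has a repeat, $\Pi=I$. On any other block that occurs,
\[
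\|\Pi F_0(I-\Pi)\|\le\|\Pi|p_0\rangle\|\cdot\|u_0\|\le\sqrt{2T/|\cC|}.
\]
There are $2T$ applications of $F_0$. So every intermediate state $\Psi$ of this process has $\|\Pi\Psi\|^2\le8T^3/|\cC|$.

\emph{Changing the measure.} Let $A_i$ be the diagonal operator that multiplies each basis state by $\sqrt{\min\{W_i,K\}}$, where $W_i$ is evaluated on its whole database. It fixes the initial state, and it commutes with $O$ and with the algorithm's gates. Let $\Psi$ be an intermediate state of the process for $i=0$, and let $\E_i$ average over $1\le i\le M$. We claim that
\begin{align}\label{eq:commute}
\E_i\|(F_iA_i-A_iF_0)\Psi\|^2=O(T^{-3}).
\end{align}

Let $\psi$ be the component of $\Psi$ in a block. Suppose first that $W_i(D)\le K/2$. On this block $A_i=\sqrt{W_i(D)}\,a_i$, where $a_i$ fixes $|\bot\rangle$ and multiplies $|c,y\rangle$ by $\sqrt{1+\gamma y\sigma_i(c)}$. Put $|\chi_i\rangle=|X|^{-1/2}\sum_{c,y}y\sigma_i(c)|c,y\rangle$. Then $a_i|u_0\rangle=|u_i\rangle$ and $a_i|u_i\rangle=|u_0\rangle-\gamma|\chi_i\rangle$. Therefore
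\[
F_ia_i-a_iF_0=\gamma|u_i\rangle\langle\chi_i| ,
\]
and the squared error in this block is at most $K\gamma^2|\langle\chi_i|\psi\rangle|^2$. By (i), $\sum_i|\langle\chi_i|\psi\rangle|^2\le2\|\psi\|^2$.

If $W_i(D)>K/2$, the squared error is at most $4K\|\psi\|^2$. By (ii), this case arises for at most $24T^2$ indices unless $D$ has a repeat. Summing over the blocks bounds the left side of~\eqref{eq:commute} by
\[
\frac{2K\gamma^2}M+4K\Big(\frac{24T^2}M+\frac{8T^3}{|\cC|}\Big)=O(T^{-3}),
\]
as claimed.

Telescoping over the $2T$ reflections and applying Minkowski's inequality now gives
\[
\big(\E_i\|\Psi_i-A_i\Psi_0\|^2\big)^{1/2}=O(T^{-1/2}).
\]
Let $\Pi_i$ project onto output $i$. These projectors are mutually orthogonal and commute with $A_i$, so $\E_i\|\Pi_iA_i\Psi_0\|^2\le K/M$. Hence the success probability is $\E_i\|\Pi_i\Psi_i\|^2=O(1/T)$.

\emph{Exact types.} Let $J$ be a multiple of $|X|/\gamma$, so that all $Jp_i(x)$ are integers. Draw $\omega'$ with independent entries from $p_i$. For each symbol that occurs too often, erase a uniformly random set of its surplus occurrences. Fill the erased positions with the missing symbols in random order. By symmetry, the result $\omega$ is a uniform string of type $i$.

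Given $\omega'$, each position changes with probability at most $\rho(\omega')$, the largest fraction of the occurrences of any symbol that is erased. By the law of large numbers, $\E\rho\to0$ as $J\to\infty$. The hybrid argument~\cite{BBBV} bounds the distance between the final states on $\omega$ and $\omega'$ by $2\sum_{t\le T}\sqrt{b_t}$. Here $b_t$ is the weight that query $t$ of the run on $\omega'$ puts on the changed positions. So the expected distance is at most $2T\sqrt{\E\rho}$, for every algorithm. Choose $J$ so large that this is at most $1/T$. The two success probabilities then differ by at most $2/T$.
\end{proof}

\end{document}
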